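# How many iterations does a flat decision boundary need? Optimal decision-based attacks in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric decision-based attacks estimate the normal to the decision boundary from batches of top-1 label queries, and repeat this step to compensate for curvature. We show that repetition can be necessary even when the curvature is zero, because of the norm that measures the perturbation. For the worst norm on $\mathbb R^d$, finding a perturbation within a factor two of the minimum in $T$ iterations takes
$$d^{\,1+1/(3^T-1)}$$
queries, up to logarithmic factors. The upper bound is attained by convex programming, and the lower bound holds for all randomized attacks with arbitrary queries. Hence $(1+o(1))\log_3\log d$ iterations are necessary and sufficient for a nearly linear budget. We also determine which distributions of queries over iterations succeed. Finally, we show that one iteration with $\tilde O(d)$ well-chosen queries handles every $\ell_p$ norm, whereas one iteration for the spectral norm on $n\times n$ images takes $\tilde\Theta(n^{5/2})$ queries.

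## 1. Introduction

An image classifier can be fooled by small perturbations even when the adversary sees nothing but its top-1 label [2]. Such an attack has two costs. One is the number of queries. The other is the number of iterations, that is, of batches of queries that can be evaluated in parallel.

The GeoDA framework of Rahmati, Moosavi-Dezfooli, Frossard and Dai [20] considers both costs. It poses the attack for a general distance, replaces the boundary by a hyperplane, and estimates the normal from one batch. Further iterations correct the error caused by curvature. For the $\ell_2$ norm, the authors distribute the queries over the iterations by minimizing an error bound for their algorithm.

This leaves a basic question about the linearized problem. *If the boundary is exactly flat, is one iteration enough, whatever the norm? If not, how should the queries be distributed?* We answer both parts.

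- We assign to batch sizes $N_1,\dots,N_T$ a number $k_T$, obtained by iterating $k\mapsto\max\{k,\,k^{1/3}N_t^{2/3}\}$ from $k=1$. For every norm, our attack finds a nearly minimal perturbation once $k_T$ exceeds $d$ by a polylogarithmic factor.
- We construct a norm for which every attack fails once $k_T$ falls below $d$ by a polylogarithmic factor. The optimal budgets for $1,2,3,\dots$ iterations are therefore $d^{3/2},d^{9/8},d^{27/26},\dots$
- We show that the obstruction occurs for familiar norms. It affects every single-iteration attack in the spectral norm. It also affects $\ell_\infty$ when the probes are isotropic Gaussian vectors, as in full-space GeoDA.

## 2. Related work

Decision-based attacks include the Boundary Attack [2], HopSkipJump [3], qFool [14], GeoDA [20] and CGBA [21], which are designed for $\ell_p$ norms. Lowd and Meek [15] attack linear classifiers by sequential line searches, and Nelson et al. [16] treat convex decision regions with $\ell_p$ costs. These works give no lower bounds on the number of iterations.

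The closest techniques come from one-bit compressed sensing and hyperplane tessellations [19]. Oymak and Recht [17] and Dirksen and Mendelson [6] show that about $R\omega^2/\delta^3$ random hyperplanes cut a set of radius $R$ and Gaussian width $\omega$ into cells of Euclidean diameter $\delta$; see also [5]. Our Lemma 1 is a version of this known estimate. Recentering the thresholds between batches is due to Baraniuk et al. [1], and our correction step is a reweighted form of the update of Jacques et al. [12]. Lower bounds with the same cubic dependence are known for Euclidean error and random measurement ensembles [4, 7].

In our problem the error is measured in an arbitrary norm, and the adversary designs each batch freely. Recentering in the Euclidean norm, combined with John's theorem, leads to the exponent $1+1/(2T)$. Our exponent is smaller for every $T\ge2$. We know of no earlier lower bound that exceeds $d$ by a polynomial factor in this setting, even for $T=1$. Our hard norm uses random polytopes in the manner of Gluskin [9]. Doubly logarithmic round counts also occur in adaptive sparse recovery [11].

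## 3. Problem statement

Let $\|\cdot\|$ be a known norm on $\mathbb R^d$, let $\|\cdot\|_*$ be its dual, and let $|\cdot|$ be the Euclidean norm. As in the linearized problem of [20], the adversary knows an image $x$ and a boundary point $x_B$. The boundary is the hyperplane through $x_B$ with an unknown normal $w$, where $\langle w,x_B-x\rangle>0$. A query at $x_B+\eta$ returns $\operatorname{sgn}\langle w,\eta\rangle$, with $\operatorname{sgn}0=1$. We call $\eta$ a *probe*.

An attack with *schedule* $(N_1,\dots,N_T)$ submits at most $N_t$ probes in iteration $t$. They may depend on its randomness and on the answers from earlier iterations. It then returns a direction $v\ne0$. A line search along $v$ gives a perturbation that is larger than the minimal one by the factor
$$A=\frac{\|v\|\,\|w\|_*}{\langle w,v\rangle}\ge1,$$
where $A=\infty$ if $\langle w,v\rangle\le0$.

It suffices to estimate $w$ in the dual norm. If $v$ maximizes $\langle\tilde w,v\rangle$ over the unit ball, then $\langle w,v\rangle\ge\|w\|_*-2\|\tilde w-w\|_*$. For $0<\epsilon\le1$ this gives
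$$\|\tilde w-w\|_*\le\tfrac{\epsilon}{4}\|w\|_*\quad\Longrightarrow\quad A\le1+\epsilon. \tag{1}$$

Given $k_0\ge1$, we associate with a schedule the numbers
$$k_t=\max\big\{k_{t-1},\;k_{t-1}^{1/3}N_t^{2/3}\big\},\qquad t=1,\dots,T. \tag{2}$$

Throughout, $d$ is larger than an absolute constant, $T\le\log d$ and $3\le N_t\le d^2$. Theorem 3 shows that nothing larger is needed. The letters $c,C$ denote positive absolute constants, and a tilde over $O$ or $\Theta$ hides powers of $\log d$. For $g\sim\mathcal N(0,I)$ we write
$$\ell=\mathbb E\|g\|,\qquad \ell_*=\mathbb E\|g\|_*,\qquad b=\max_{|v|=1}\|v\|.$$

## 4. The estimator

**Centered probes.** The labels do not determine the length of $w$. We fix it by choosing a reference vector $q$ and normalizing so that $\langle w,q\rangle=1$. Given a current estimate $\bar w$, we use the probes
$$\eta_i=g_i-\big(\langle g_i,\bar w\rangle+\tau_i\big)q,\qquad\text{with answers}\qquad \rho_i=\operatorname{sgn}\big(\langle g_i,w-\bar w\rangle-\tau_i\big). \tag{3}$$
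Here $g_i\sim\mathcal N(0,I)$ and $\tau_i\in\mathbb R$ are all independent. Since $|w-\bar w|$ is unknown, the thresholds $\tau_i$ must cover all scales. We give them the probability density $1/\psi(|\tau|)$, where
$$\psi(t)=2\pi t\,(1+\log^2t).$$

**Localization.** A vector $z$ is *consistent* if $\rho_i(\langle g_i,z-\bar w\rangle-\tau_i)\ge0$ for all $i$. The consistent vectors form a closed convex set containing $w$.

**Lemma 1.** *Let $|w-\bar w|\le R$ and $0<\delta\le R$, and take $n$ probes (3). With probability at least*
$$1-C\|w\|_*\,\ell\,\sqrt{\frac{\psi(R)}{n\delta^3}},$$
*every consistent $z$ with $\|z\|_*\le\|w\|_*$ satisfies $|z-w|\le\delta$.*

*Proof.* See Appendix A.

**Correction.** A small Euclidean error may still be large in the dual norm. We therefore replace it by an error whose direction is random. Given an estimate $\hat w$ and $n$ fresh probes (3), let $\hat\rho_i=\operatorname{sgn}(\langle g_i,\hat w-\bar w\rangle-\tau_i)$ and
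$$\tilde w=\hat w+\frac1{2n}\sum_{i=1}^n\psi(|\tau_i|)\,(\rho_i-\hat\rho_i)\,g_i. \tag{4}$$
These probes do not depend on $\hat w$, so the correction costs no extra iteration.

**Lemma 2.** *If $|w-\bar w|\le R$ and $|w-\hat w|\le\delta\le R$, then $\mathbb E\|\tilde w-w\|_*\le C\ell_*\sqrt{\delta\psi(R)/n}$.*

*Proof.* See Appendix A.

**Choice of covariance.** By a theorem of Figiel, Tomczak-Jaegermann and Pisier [8, 18], every norm on $\mathbb R^d$ admits an invertible matrix $U$ with $\mathbb E\|Ug\|\cdot\mathbb E\|U^{-\top}g\|_*\le Cd\log d$. Our problem is invariant under linear changes of coordinates, so we can always arrange that
$$\ell\,\ell_*\le Cd\log d. \tag{5}$$
In the terms of [20], this gives the Gaussian part of the probes the covariance $\Sigma=UU^\top$.

## 5. Attacks in a general norm

> **Algorithm 1**
>
> **Inputs:** the norm, $x_B$, $k_0$ and a schedule. Any final iterations that do not increase $k_t$ are dropped.
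>
> 1. Draw $q\sim\mathcal N(0,I)$. Set $\hat w_0=0$ and $n_t=\lfloor N_t/3\rfloor$.
> 2. For $t=1,\dots,T$:
>    - Submit $n_t$ probes (3) with center $\hat w_{t-1}$. If $t=1$, add the probe $q$ to the batch. If $t=T$, add $n_T$ held-out probes with the same center.
>    - If $t=1$ and $\langle w,q\rangle<0$, negate $q$ and all thresholds of this batch. This leaves its probes (3) unchanged.
>    - Let $\hat w_t$ minimize $\|\cdot\|_*$ among the vectors consistent with all probes (3) so far, except the held-out ones.
> 3. Compute $\tilde w$ by (4) from $\hat w_T$ and the held-out probes.
>
> **Output:** a maximizer of $\langle\tilde w,v\rangle$ over $\|v\|\le1$.

### 5.1. Upper bound

**Theorem 1.** *Let $1\le k_0\le4\ell^2/b^2$; the value $k_0=1$ is always allowed. There is an absolute constant $C_0$ such that, if*
$$\epsilon:=\frac{C_0\,\ell\ell_*\log^3d}{k_T}\le1,$$
*then for every hyperplane Algorithm 1 achieves $A\le1+\epsilon$ with probability at least $0.9$. In the coordinates (5), we have $\epsilon\le Cd\log^4d/k_T$.*

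*Proof.* See Appendix B.

The quantity $\ell^2/b^2$, at which the recursion may start, is the Dvoretzky dimension of the norm.

### 5.2. Lower bound

The next theorem also lets the attack make sequential queries, such as line searches, between its batches.

**Theorem 2.** *For every $d$ there is a norm on $\mathbb R^d$ with the following property. Take any schedule and any $k_0\ge1$. Take any randomized attack with this schedule that may also make $k_0$ fully adaptive queries before each batch and after the last one. Then there is a hyperplane on which, with probability at least $0.9$,*
$$A\ge\frac{c}{\log^3d}\sqrt{\frac d{k_T}}.$$

*Proof.* See Appendix C.

The idea is to make $w$ a sum of $T+1$ components of decreasing Euclidean size. Component $t$ has coordinates of order $k_t^{-1/2}$. For $t<T$ it carries about $k_t$ bits and has bounded dual norm, so it is of little use to the adversary. Until it has been identified, however, it masks the later components. Only a fraction $\sqrt{k_{t-1}/k_t}$ of the answers in batch $t$ says anything about component $t$. Identifying that component requires $N_t\sqrt{k_{t-1}/k_t}\gtrsim k_t$, which is the recursion (2).

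### 5.3. Optimal query distribution

By Theorems 1 and 2 with $k_0=1$, a schedule succeeds for all norms exactly when $k_T\ge d$, up to logarithmic factors. For a nondecreasing schedule,
$$k_T=N_T^{2/3}\,N_{T-1}^{2/9}\cdots N_1^{2/3^T}. \tag{6}$$
The order of the batches matters. Sizes of about $d$ and then $d^{7/6}$ succeed. In the opposite order they give $k_2\approx d^{25/27}$, and the attack loses a polynomial factor.

For a total budget $N$, the weighted AM–GM inequality shows that (6) is maximized by the geometric schedule $N_t=2\cdot3^{t-1}N/(3^T-1)$. Geometric growth, which [20] derives from curvature, thus appears without curvature. Its gain over equal batches is at most a factor $T$, which lies within the logarithmic gap between our theorems.

Let $N^*(d,T)$ be the least total budget with which, for every norm, some $T$-iteration attack achieves $A\le2$ with probability at least $0.9$ on every hyperplane. The batch sizes may be chosen adaptively.

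**Theorem 3.** *For $1\le T\le\log d$,*
$$\frac{c}{\log^9d}\;d^{\,1+\frac1{3^T-1}}\;\le\;N^*(d,T)\;\le\;C\log^7d\;\;d^{\,1+\frac1{3^T-1}}.$$
*In particular, $\lceil\log_3\log d\rceil$ iterations suffice with $O(d\log^7d)$ queries. For every fixed $a$, a budget of $d\log^ad$ requires $T\ge\log_3\log d-O(\log\log\log d)$.*

*Proof.* Take $k_0=1$ and put $\gamma=1+1/(3^T-1)\le3/2$. Equal batches of size $N$ give $k_T=N^{1-3^{-T}}=N^{1/\gamma}$. By Theorem 1, $T$ batches of size $\lceil(Cd\log^4d)^\gamma\rceil$ suffice.

Conversely, an attack with total budget $N\le d^2$ obeys the schedule $(N,\dots,N)$. If it succeeds, Theorem 2 forces $N^{1/\gamma}\ge cd/\log^6d$. The last two claims follow by comparing $d^{1/(3^T-1)}$ with powers of $\log d$. ∎

The proof of Theorem 1 establishes the left side of (1). Theorem 3 therefore also gives the complexity of estimating a vector from sign measurements, up to scale and to relative error $1/4$, in an arbitrary norm.

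## 6. Particular norms

A norm is *unconditional* if it is invariant under changes of sign of the coordinates. All weighted $\ell_p$ norms are unconditional. The Schatten-$p$ norm of a matrix is the $\ell_p$ norm of its singular values, and $p=\infty$ gives the spectral norm.

**Theorem 4.** *Say that an attack succeeds if it achieves $A\le2$ with probability at least $0.9$ on every hyperplane. Let $2\le p\le\infty$.*

1. *For every unconditional norm, one iteration with $O(d\log d)$ queries succeeds.*
2. *For the Schatten-$p$ norm on $n\times n$ matrices, one iteration with $\tilde O(n^{5/2-1/p})$ queries succeeds, and $cn^{5/2-1/p}$ queries are necessary.*
3. *For the $\ell_p$ norm, a successful attack whose probes are independent isotropic Gaussian vectors needs at least $cd^{3/2-1/p}$ of them, however it processes the answers.*

*Both lower bounds remain valid if the batch is followed by $cd$ arbitrary adaptive queries, where $d=n^2$ in part 2.*

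*Proof.* See Appendix D.

Independent Gaussian probes can all be drawn and submitted in advance. Part 3 therefore applies however they are spread over iterations. The table collects the results. Its multi-iteration bound for the spectral norm is Theorem 1 with $k_0=n/4$.

| Norm | Probes | One iteration | $T$ iterations |
|---|---|---|---|
| Any $\ell_p$ | arbitrary | $\tilde O(d)$ | $\tilde O(d)$ |
| $\ell_\infty$ | isotropic Gaussian | $\Omega(d^{3/2})$ | $\Omega(d^{3/2})$ |
| Spectral, $d=n^2$ | arbitrary | $\tilde\Theta(n^{5/2})$ | $\tilde O(n^{2+1/(3^T-1)})$ |
| Worst case | arbitrary | $\tilde\Theta(d^{3/2})$ | $\tilde\Theta(d^{1+1/(3^T-1)})$ |

## 7. Conclusion

We determined, up to logarithmic factors, which query schedules solve the linearized decision-based attack problem for every norm. The norm alone can force about $\log_3\log d$ iterations on an attack with a nearly linear budget. The lower bounds apply to every class of classifiers that contains the linear ones. The upper bounds assume a flat boundary, an exact boundary point and no box constraints, and we have not tested them experimentally. It remains open to find an explicit norm for Theorem 2, and to decide whether our bound for the spectral norm is sharp when $T\ge2$.

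## Appendix

### A. Proofs of Lemmas 1 and 2

For any norm $\|\cdot\|_\circ$, orthogonal projection $P$ and vector $z$,
$$\mathbb E\|Pg\|_\circ\le\mathbb E\|g\|_\circ,\qquad \|z\|_\circ\le\sqrt{\pi/2}\;|z|\;\mathbb E\|g\|_\circ. \tag{7}$$
The first inequality is Jensen's. The second is the first with $P$ projecting onto $z$.

The function $\psi$ is increasing, since $\psi'(t)=2\pi(1+\log t)^2$. For $\lambda\ge1$ it satisfies $\psi(\lambda t)\le2\lambda(1+\log^2\lambda)\psi(t)\le2\lambda^2\psi(t)$.

**Lemma 3.** *Let $|w-\bar w|\le R$ and $0<\delta\le R$. Let $P$ project onto a subspace of dimension at most two that contains $w-\bar w$, and put $G_i=1+|Pg_i|$. Let $\alpha_i$ be a function of $(Pg_i,\tau_i)$ with*
$$|\alpha_i|\le\psi(|\tau_i|)\,\mathbf 1\big\{|\tau_i-\langle g_i,w-\bar w\rangle|\le\delta G_i\big\}.$$
*Then, for independent random signs $\zeta_i$ and any norm $\|\cdot\|_\circ$,*
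$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\zeta_i\alpha_ig_i\Big\|_\circ\le C\sqrt{\frac{\delta\psi(R)}n}\;\mathbb E\|g\|_\circ.$$

*Proof.* If $\alpha_i\ne0$, then $|\tau_i|\le2RG_i$. Integrating against the density of $\tau_i$ gives
$$\mathbb E[\alpha_i^2\mid g_i]\le2\delta G_i\,\psi(2RG_i)\le16\,\delta G_i^3\psi(R).$$
Hence $\mathbb E\alpha_i^2G_i^2\le C\delta\psi(R)$.

Split $g_i=Pg_i+(I-P)g_i$. The vector $\sum\zeta_i\alpha_iPg_i$ has mean squared Euclidean length at most $Cn\delta\psi(R)$, and we apply the second part of (7). Given all $(\zeta_i,Pg_i,\tau_i)$, the vector $\sum\zeta_i\alpha_i(I-P)g_i$ is distributed as $(\sum\alpha_i^2)^{1/2}(I-P)g$, and we apply the first part. ∎

**Proof of Lemma 1.** Put $s=\|w\|_*$, $a_i=\langle g_i,w-\bar w\rangle-\tau_i$ and $\alpha_i=\psi(|\tau_i|)\mathbf 1\{|a_i|\le\delta\}$. Define
$$F(e)=\frac1n\sum_{i=1}^n\alpha_i\big(-\rho_i\langle g_i,e\rangle-|a_i|\big)_+ .$$
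If $w+e$ is consistent, then $F(e)=0$. The weight $\psi(|\tau_i|)$ cancels the density of $\tau_i$. So, whenever $|e|=\delta$,
$$\mathbb EF(e)=\mathbb E\int_0^\delta\big(|\langle g,e\rangle|-a\big)_+\,da=c\,\delta^2.$$

Suppose that the conclusion fails. By convexity, some $e$ with $|e|=\delta$ and $\|e\|_*\le2s$ makes $w+e$ consistent. Then
$$Z:=\sup_{\|e\|_*\le2s}|F(e)-\mathbb EF(e)|\ge c\,\delta^2.$$
The $i$-th summand of $F$ is a 1-Lipschitz function of $\alpha_i\langle g_i,e\rangle$ that vanishes at zero. Symmetrization, the contraction principle [13, Theorem 4.12] and Lemma 3 give
$$\mathbb EZ\le8s\,\mathbb E\Big\|\frac1n\sum_i\zeta_i\alpha_ig_i\Big\|\le Cs\ell\sqrt{\delta\psi(R)/n}.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma 2.** Put $\alpha_i=\frac12\psi(|\tau_i|)(\rho_i-\hat\rho_i)$. It vanishes unless $\tau_i$ lies between $\langle g_i,\hat w-\bar w\rangle$ and $\langle g_i,w-\bar w\rangle$. Integration over this interval gives $\mathbb E[\alpha_i\mid g_i]=\langle g_i,w-\hat w\rangle$. Thus $\mathbb E\alpha_ig_i=w-\hat w$, and
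$$\tilde w-w=\frac1n\sum_i(\alpha_ig_i-\mathbb E\alpha_ig_i).$$
Now symmetrize and apply Lemma 3 to the dual norm, with $P$ projecting onto the span of $w-\bar w$ and $w-\hat w$. ∎

### B. Proof of Theorem 1

By (7), $b\le\sqrt{\pi/2}\,\ell$, so $k_0=1$ is allowed. Since $\ell\le b\sqrt d$, we have $k_0\le4d$. By Cauchy–Schwarz, $\ell\ell_*\ge(\mathbb E|g|)^2\ge d/2$. For $C_0>8$ the hypothesis thus gives $k_T>k_0$. After dropping final iterations, we may assume that $k_T>k_{T-1}$.

**Normalization.** Scale $w$ so that $|\langle w,q\rangle|=1$. Then $1/|w|$ is the absolute value of a standard Gaussian variable, so $1/4\le|w|\le200$ with probability at least $0.99$. Condition on such a $q$. The thresholds are symmetric, so the possible negation in the first iteration preserves their distribution.

Put $s=\|w\|_*$ and $B=C_1\log^4d$, where $C_1$ is a large constant, and let
$$R_t=2s\ell\sqrt{B/k_t}.$$
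We have $|w|\le bs\le R_0$. By (7), $c\le s\ell\le C\ell\ell_*$, and by hypothesis $\ell\ell_*\le k_T\le d^2$. Hence $\psi(R_t)\le CR_t\log^2(Bd)$. Whenever $k_t>k_{t-1}$, the recursion (2) gives
$$\frac{R_{t-1}}{N_tR_t^3}=\frac1{4Bs^2\ell^2}. \tag{8}$$

**Localization.** Let $K_t$ be the set of $z$ with $\|z\|_*\le s$ that satisfy all the constraints defining $\hat w_t$. Since $w$ satisfies these constraints, $\hat w_t\in K_t$. We show by induction on $t\ge1$ that $K_t$ lies within Euclidean distance $R_t$ of $w$, except with probability $t/(100\log d)$.

If $k_t=k_{t-1}$ and $t\ge2$, this follows from $K_t\subset K_{t-1}$. If $k_1=k_0$, it follows from $|z-w|\le2bs\le R_0$. If $k_t>k_{t-1}$, condition on the past and apply Lemma 1 with $R=R_{t-1}$ and $\delta=R_t$. By (8) and $n_t\ge N_t/5$, the failure probability is at most
$$C\log(Bd)/\sqrt B\le1/(100\log d),$$
provided that $C_1$ is large enough.

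**Correction.** Condition on the success of these steps, which do not involve the held-out probes. Lemma 2 and (8) give
$$\mathbb E\|\tilde w-w\|_*\le C\ell_*\log(Bd)\sqrt{\frac{R_TR_{T-1}}{N_T}}=\frac{2Cs\,\ell\ell_*\sqrt B\,\log(Bd)}{k_T}\le\frac{\epsilon s}{400}$$
for large $C_0$. By Markov's inequality, the left side of (1) holds except with probability $0.01$. The total failure probability is at most $0.03$. ∎

### C. Proof of Theorem 2

#### What one batch reveals

Fix probes $\eta_1,\dots,\eta_N$ and write the normal as $z+y$. We go through the probes in order and predict their answers. At step $i$, let $P$ be the orthogonal projection onto the span of the earlier probes on which the prediction was wrong. We predict $\operatorname{sgn}\langle\eta_i,z+Py\rangle$. Let $M(z,y)$ be the total number of mistakes.

**Lemma 4.** *Let $m\ge1$ be an integer.*

1. *For fixed $z$, the vectors $y$ with $M(z,y)\le m$ produce at most $(N+1)^{2m}$ different answer vectors.*
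2. *If $z\sim\mathcal N(z',\sigma^2I)$ and $y\sim\mathcal N(0,\theta^2\sigma^2I)$ are independent, then $\Pr[M(z,y)\ge m]\le(eN\theta/m)^m$.*

*Proof.* (1) There are at most $(N+1)^m$ choices for the set $J$ of mistakes. Fix $J$, and let $P_i$ project onto the span of $\{\eta_j:j\in J,\ j\le i\}$. Whether or not $i\in J$, answer $i$ equals $\operatorname{sgn}\langle\eta_i,z+P_iy\rangle$. These are the signs of $N$ affine functions of $P_Ny$, which ranges over a space of dimension at most $m$. They form at most $\sum_{j\le m}\binom Nj\le(N+1)^m$ patterns.

(2) Fix candidates $i_1<\dots<i_m$ for the first $m$ mistakes. Their probes must be linearly independent, since a probe in the span of earlier mistakes is predicted correctly. Orthonormalize them in order, and let $z^{(j)},y^{(j)}$ be the coordinates of $z,y$ in the resulting system.

Up to a common positive factor, the predicted and true inner products at $i_j$ are
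$$h_j+z^{(j)}\qquad\text{and}\qquad h_j+z^{(j)}+y^{(j)},$$
where $h_j$ depends only on the earlier coordinates. A mistake requires $|h_j+z^{(j)}|\le|y^{(j)}|$. Given the earlier coordinates, this has probability at most $2\mathbb E|y^{(j)}|/(\sigma\sqrt{2\pi})\le\theta$. A union bound gives $\binom Nm\theta^m\le(eN\theta/m)^m$. ∎

#### The norm

We need small finite sets that behave like Gaussian vectors in Lemma 4, for all batches at once. Let $\mathcal F$ be the family of sets
$$\{\xi\in\mathbb R^d:M(z+\lambda\xi,\;y+\mu\xi)\ge m\},$$
where $z,y,\lambda,\mu,m$ and a batch of $d^2$ probes are arbitrary. Shorter batches are included by padding with zero probes.

We use two standard results. A family with $r$ real parameters, whose membership test takes $r'$ arithmetic operations and comparisons, has VC dimension $O(rr')$ [10]. For a family of VC dimension $V$, the expected uniform deviation of the empirical measure of $n$ independent samples is at most $C\sqrt{V/n}$ [22, Theorem 8.3.23].

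The family $\mathcal F$ has $O(d^3)$ parameters. Gram–Schmidt without normalization tests membership in $O(d^4)$ operations. Its VC dimension is therefore $O(d^7)$.

Put $Q=60\log^2d$. For each integer $1\le j\le d/Q^2$, let $\mathcal C_j$ consist of $\lfloor e^{3Q^2j}\rfloor$ independent standard Gaussian vectors. By Markov's inequality and the bound $\Pr[|g|>5\sqrt d]\le e^{-8d}$, we can fix these sets so that all their elements have length at most $5\sqrt d$ and
$$\Big|\Pr_{\xi\in\mathcal C_j}[\xi\in E]-\Pr[g\in E]\Big|\le e^{-Q^2j}\qquad\text{for all }E\in\mathcal F. \tag{9}$$
Define
$$\|v\|=\max\Big\{Q|v|,\ \max_j\max_{\xi\in\mathcal C_j}\frac{|\langle\xi,v\rangle|}{\sqrt j}\Big\}.$$
This norm does not depend on the schedule.

#### The random normal

If $\lceil k_T\rceil>d/Q^2$, the theorem follows from $A\ge1$ when $c$ is small. Otherwise, draw $\xi_t$ uniformly from $\mathcal C_{\lceil k_t\rceil}$ for $0\le t<T$, and draw $\xi_T\sim\mathcal N(0,I)$, all independently. Put
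$$u_t=\frac{\xi_t}{\sqrt{k_t}},\qquad w=\sum_{t=0}^Tu_t,\qquad z_t=\sum_{j<t}u_j,\qquad y_t=w-z_t.$$
By the definition of the norm,
$$\|u_t\|_*\le2\qquad(t<T). \tag{10}$$

For $\xi\in\mathcal C_j$ we have $\Pr[|\langle\xi,\xi_T\rangle|>15Q\sqrt{dj}\,]\le2e^{-9Q^2j/2}$. A union bound shows that, with probability $1-o(1)$, both $\|\xi_T\|\le15Q\sqrt d$ and $|\xi_T|^2\ge d/2$. In that case
$$\|u_T\|_*\ge\frac{|u_T|^2}{\|u_T\|}\ge\frac1{30Q}\sqrt{\frac d{k_T}}. \tag{11}$$

#### Lists of transcripts

Fix the randomness of the attack, and run it on the answers $\operatorname{sgn}\langle w,\eta\rangle$. We may assume that it is defined on every string of answers. We construct lists $\mathcal L_1,\dots,\mathcal L_{T+1}$ of such strings. The list $\mathcal L_t$ is meant to contain the transcript just before batch $t$, and $\mathcal L_{T+1}$ the complete transcript.

The list $\mathcal L_1$ consists of all answer strings for the initial adaptive queries. Put $m_t=\lceil8\sqrt T\,k_t\rceil$. Each string in $\mathcal L_t$ determines a batch, and we extend the string as follows.

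- If $N_t\le Qk_t$, we append every possible answer vector.
- If $N_t>Qk_t$, we append every answer vector produced by a normal $z_t+y$ with $M(z_t,y)\le m_t$.

We then append all answer strings for the next adaptive queries. This defines $\mathcal L_{t+1}$, which **depends only on $u_0,\dots,u_{t-1}$**.

By Lemma 4(1), each string has at most $e^{Qk_t}2^{k_0}$ extensions in either case. Therefore
$$\log|\mathcal L_{t+1}|\le(TQ+T+1)\,k_t\le Q^2k_t/2\qquad(0\le t\le T). \tag{12}$$

The true transcript can leave the lists only at an iteration with $N_t>Qk_t$. Consider such an iteration. By (2),
$$N_t\sqrt{k_{t-1}/k_t}\le k_t,\qquad\text{and hence}\qquad k_t>Q^2k_{t-1}. \tag{13}$$
Condition on $u_0,\dots,u_{t-2}$ and fix a string in $\mathcal L_t$. Its batch is now fixed, while $\xi_{t-1},\dots,\xi_T$ keep their original joint distribution.

Replace $\xi_{t-1},\dots,\xi_{T-1}$ by standard Gaussian vectors, one at a time. By (9), this changes the probability of the event $M(z_t,y_t)\ge m_t$ by at most $Te^{-Q^2k_{t-1}}$. After the replacement, Lemma 4(2) applies with $\sigma^2=1/k_{t-1}$ and $\theta^2\le Tk_{t-1}/k_t$. By (13), $N_t\theta\le\sqrt T\,k_t\le m_t/8$. Thus
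$$\Pr[M(z_t,y_t)\ge m_t]\le e^{-m_t}+Te^{-Q^2k_{t-1}}\le(T+1)\,e^{-Q^2k_{t-1}}.$$

Now sum over the strings of $\mathcal L_t$, using (12), and then over $t$. The complete transcript lies in $\mathcal L_{T+1}$ except with probability $T(T+1)e^{-Q^2/2}=o(1)$.

#### The output

The strings in $\mathcal L_{T+1}$ determine at most $e^{Q^2k_T/2}$ outputs $v$, and this set of outputs is independent of $\xi_T$. Each of them satisfies
$$\Pr\big[\langle\xi_T,v\rangle>2Q\sqrt{k_T}\,|v|\big]\le e^{-2Q^2k_T}.$$
With probability $1-o(1)$, the actual output therefore has $\langle u_T,v\rangle\le2Q|v|\le2\|v\|$. By (10), $\langle w,v\rangle\le(2T+2)\|v\|$. Together with (10) and (11), this gives
$$A\ge\frac{\sqrt{d/k_T}/(30Q)-2T}{2T+2}\ge\frac{c}{\log^3d}\sqrt{\frac d{k_T}}-1.$$
Since $A\ge1$, the term $-1$ can be removed by halving $c$.

It remains to ensure that $\langle w,x_B-x\rangle>0$. The vector $w$ has a density, so for one of the choices $x_B-x=\pm e_1$ this event has probability at least $1/2$. Fix that choice at the outset and condition on the event. This at most doubles the exceptional probability. Averaging over the randomness of the attack then yields a fixed $w$ with the stated property. ∎

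### D. Proof of Theorem 4

**Part 1.** We measure ratios of weights, as in [15], but on a fixed grid. Scale the coordinates so that $\|e_i\|_*=1$ for all $i$. The dual norm is unconditional, so it is monotone in the absolute values of the coordinates. In particular, $\|w\|_*\ge\max_i|w_i|\ge|w|/\sqrt d$.

Draw $q$ and normalize $w$ as in Appendix B, so that $1/4\le|w|\le200$ with probability at least $0.99$. Submit $q$ and all probes $e_i\pm\tau q$, where $\tau$ runs through a geometric grid of ratio $9/8$ from $d^{-3/2}/32$ to beyond $200$. These $O(d\log d)$ answers determine a vector $\tilde w$ with
$$|\tilde w_i-w_i|\le|w_i|/8+d^{-3/2}/32 .$$
Hence $\|\tilde w-w\|_*\le\|w\|_*/8+d^{-1/2}/32\le\|w\|_*/4$, and (1) applies.

**Upper bound in part 2.** An $n\times n$ standard Gaussian matrix has expected spectral norm at most $2\sqrt n$. So $\ell\le2n^{1/2+1/p}$ and $\ell_*\le2n^{3/2-1/p}$. Since $\ell\ell_*\ge n^2/2$, we also have $\ell\ge n^{1/2+1/p}/4$. As $b=1$, we may take $k_0=n^{1+2/p}/4$. Theorem 1 applies once $k_0^{1/3}N^{2/3}\ge Cn^2\log^3n$, which holds for some $N=\tilde O(n^{5/2-1/p})$.

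**Lower bounds in parts 2 and 3.** Put $\beta=n^{1/2-1/p}$ in part 2 and $\beta=d^{1/2-1/p}$ in part 3. In both cases $|v|\le\beta\|v\|$, and we must show that $N\ge c\beta d$.

Let $y\sim\mathcal N(0,I)$. With probability at least $0.99$ we have $\|y\|_*\ge c\beta\sqrt d$. This follows from $\|y\|_*\ge|y|^2/\|y\|$ in part 2, and from $\|y\|_*\ge d^{-1/p}\|y\|_1$ in part 3.

We mask $y$ by a vector $u$. In part 2, let $u=a_1b_1^\top+a_2b_2^\top$, with four independent standard Gaussian vectors in $\mathbb R^n$. In part 3, let $u=\sqrt d\,e_1$. In both cases $\mathbb E\|u\|_*\le2\sqrt d$.

Normalize the probes to Euclidean length one. We claim that $\langle u,\eta\rangle$ has density at most $1/2$ for each probe $\eta$. In part 3 this holds because $\eta$ is uniform on the sphere. In part 2, condition on $\eta,b_1,b_2$. Then $\langle u,\eta\rangle$ is Gaussian with variance $\sum_js_j^2X_j$, where the $s_j$ are the singular values of $\eta$ and each $X_j$ has the $\chi^2_2$ distribution. Since $\sum_js_j^2=1$, Jensen's inequality bounds the density by $(2\pi)^{-1/2}\,\mathbb EX_1^{-1/2}=1/2$.

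Let $w=\lambda\beta u+y$, where $\lambda>0$ is a small constant. Suppose that $N\le\lambda^3\beta d$ and that at most $\lambda^2d$ adaptive queries follow. Condition on $u$ and on the randomness of the attack, including the probes of the batch. Answer $i$ is then positive with probability $\Phi(\lambda\beta\langle u,\eta_i\rangle)$, where $\Phi$ is the Gaussian distribution function. Let $H$ be the entropy of the transcript under this conditioning, and let $h$ be the binary entropy. Subadditivity and the density bound give
$$\mathbb EH\le\frac N{2\lambda\beta}\int_{\mathbb R}h(\Phi(t))\,dt+\lambda^2d\le C\lambda^2d.$$

Let $\pi$ be the conditional distribution of the transcript $\omega$. Normalize the output so that $\|v_\omega\|=1$, which gives $|v_\omega|\le\beta$. For $\mu>0$, Jensen's inequality under the same conditioning yields
$$\mu\,\mathbb E|\langle y,v_\omega\rangle|-H\le\log\sum_{\omega'}\pi(\omega')\,\mathbb Ee^{\mu|\langle y,v_{\omega'}\rangle|}\le1+\frac{\mu^2\beta^2}2.$$
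Optimizing over $\mu$ gives $\mathbb E|\langle y,v_\omega\rangle|\le\beta\sqrt{2(H+1)}$. Removing the conditioning, we obtain $\mathbb E|\langle w,v\rangle|\le C\lambda\beta\sqrt d$ for large $d$.

By Markov's inequality, with probability at least $0.95$,
$$|\langle w,v\rangle|\le C\lambda\beta\sqrt d\qquad\text{and}\qquad\|w\|_*\ge(c-C\lambda)\beta\sqrt d.$$
For small $\lambda$ these inequalities give $A>2$. Conditioning on $\langle w,x_B-x\rangle>0$ and averaging, as at the end of Appendix C, produces a hyperplane on which the attack fails. ∎
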